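# Sharp Thresholds for Promoting Learned Preferences under Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized agent should store a learned preference only after certifying its sign. FABLE (D. Jin et al., 2026) does this with the standard self-normalized confidence ellipsoid. Apart from a prior term, its squared radius is $L+2\log(1/\alpha)$, where $L$ is the log-determinant growth of the design and $\alpha$ is the error level. We determine how far this can be reduced. For linear feedback with 1-sub-Gaussian noise and a known bound on the prior error, a damped least-squares recursion gives an anytime-valid ellipsoid of the same shape in which these two terms become
$$\frac{L}{(1+\gamma)^2}+\frac{2\log(1/\alpha)}{1-\gamma^2},$$
for any fixed $\gamma\in[0,1)$. When $L$ dominates, this nearly halves the radius. We prove that the best $\gamma$ is asymptotically minimax among all estimators, including the leading constant. The lower bound holds for every nonzero contrast in FABLE's own dictionary, as the horizon $n$ grows with the dictionary fixed and $\log(1/\alpha)/\log n$ convergent. It uses Gaussian noise, adaptive contexts, singleton feasible sets, and a prior that does not rule out indifference. For a dictionary of rank $D$ and fixed $\alpha\le1/3$, certifying a small fixed gap $\Delta$ takes worst-case information $(D-1+o(1))\log n/\Delta^2$.

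## 1 Introduction

FABLE personalizes a frozen language-model agent by running a linear bandit over its execution choices (D. Jin et al., 2026). It can also *promote* a preference, such as concise over detailed answers, by writing it into the agent's persistent state. A wrong promotion affects later interactions, so FABLE waits until an anytime confidence interval for the preference excludes zero. The width of that interval determines how long the user waits.

The interval is a projection of the ellipsoid of Abbasi-Yadkori et al. (2011). There are reasons to suspect that it is too wide. Promotion concerns a contrast named in advance, and FABLE's features are sparse and mostly categorical. Existing lower bounds leave the question open, because they either concern least squares or determine only the order of the error for unrestricted features.

The difficulty is that contexts can respond to past feedback. A slowly moving context score can make noise resemble a preference, or make a preference resemble noise. The posterior mean can be driven all the way to the wrong explanation. We show that an estimator taking about half of each least-squares step has half the worst-case error, and that nothing does better.

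We prove three results.

- **A smaller ellipsoid.** Under the assumptions of FABLE's promotion theorem, damping the update gives the radius in the abstract at all times and for every predictable design (Theorem 1). The method stores one extra vector.
- **An exact limit.** For FABLE's dictionary, a prior that allows indifference, and a small fixed gap, we find the asymptotic minimax information needed for promotion. The bounds match for every finite limit of $\log(1/\alpha)/\log n$ (Theorem 2 and Corollary 1).
- **The center must change.** For fixed $\alpha$, the lower bound already holds for one known deterministic context rule. Under that rule, intervals centered at FABLE's posterior mean need twice the optimal radius (Proposition 1).

## 2 Related Work

**Self-normalized confidence sets.** The ellipsoid of Abbasi-Yadkori et al. (2011) is centered at the ridge estimate, and the leading term of its squared radius is $L$. Flynn et al. (2023) obtain tighter sets from martingale mixtures. Theorem 1 lowers the coefficient of $L$ to any number above $1/4$ by moving the center.

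**Lower bounds under adaptive designs.** Lai and Wei (1982) show that a least-squares slope can be inconsistent when the covariate follows past noise. Lattimore (2023) shows, in continuous time, that the self-normalized bound for least squares cannot be improved in general. The closest result is that of Khamaru et al. (2021), who prove that every estimator suffers a normalized squared error of order $d\log n$ under some adaptive design. Their bound leaves the constant open. We determine the constant and its joint dependence on $\alpha$, within a prescribed dictionary. The design in Proposition 1 is a version of the Lai–Wei example, and the mechanism in its part (b) is theirs.

**Damped recursions.** Our update resembles the online Newton step (Hazan et al., 2007). Zhang et al. (2016) center confidence sets at such iterates. The critical role of the gain $1/2$ in stochastic approximation goes back to Chung (1954). To our knowledge, the leverage-dependent gain below, its supermartingale, and its minimax optimality are new.

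**Informed environments.** T. Jin (2026) proves regret lower bounds with action sets that depend on the parameter and the history. FABLE's assumptions permit the same dependence, and Theorem 2 uses it. Our construction conditions a Gaussian process on its endpoint, which is a Doob transform. Hiding informed choices in noise in this way is familiar from Kyle (1985).

## 3 Promoting Preferences with a Damped Estimate

### 3.1 Residual Feedback and Promotion

At round $t$, the environment supplies a context $C_t$ and a feasible set $\mathcal A_t$. A policy selects $a_t\in\mathcal A_t$ and observes $y_t$. The policy is fixed but arbitrary; it may be FABLE's Thompson sampler. Given a feature map $\phi$ into $\mathbb R^d$ and a known offset $\bar b$, write
$$x_t=\phi(C_t,a_t),\qquad \widetilde y_t=y_t-\bar b(C_t,a_t).$$
Onboarding provides a mean $\mu_0$ and a precision $\Lambda_0\succ0$. Define
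$$\Lambda_t=\Lambda_0+\sum_{s<t}x_sx_s^\top,\qquad
\mu_t=\Lambda_t^{-1}\Big(\Lambda_0\mu_0+\sum_{s<t}x_s\widetilde y_s\Big),\qquad
L_t=\log\frac{\det\Lambda_t}{\det\Lambda_0}.$$

Let $\mathcal S_{\rm dict}$ be the span of all feature vectors, and let $D$ be its dimension. Fix a nonzero $w\in\mathcal S_{\rm dict}$. For a user with parameter $\theta_\star$, the preference and the *information* about it are
$$\eta=w^\top\theta_\star,\qquad I_t=\frac1{w^\top\Lambda_t^{-1}w}.$$
A positive promotion is wrong if $\eta\le0$, and a negative one is wrong if $\eta\ge0$.

Let $R_b$ bound the prior error. FABLE promotes when
$$|w^\top\mu_t|\sqrt{I_t}>\beta_t^{\rm F}:=R_b+\sqrt{L_t+2\log(1/\alpha)}.$$
Its time-to-promotion theorem assumes a lower bound on $I_t$ and waits until that bound ensures $\eta^2I_t\ge16\max_{s\le n}(\beta_s^{\rm F})^2$. We work with $I_t$ directly. We omit FABLE's minimum evidence count, which can only delay a promotion.

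### 3.2 A Damped Update in the Same Coordinates

Fix $\gamma\in[0,1)$ and set
$$\beta_t^2=R_b^2+\frac{L_t}{(1+\gamma)^2}+\frac{2\log(1/\alpha)}{1-\gamma^2}.\tag{1}$$

**Algorithm 1: Damped promotion.** Start with $\widehat\theta_1=\mu_0$. At each round $t$:

1. If $|w^\top\widehat\theta_t|\sqrt{I_t}>\beta_t$, promote the sign of $w^\top\widehat\theta_t$.
2. Observe $(x_t,\widetilde y_t)$ and compute $\rho_t=(1+x_t^\top\Lambda_t^{-1}x_t)^{-1/2}$.
3. Update
$$\widehat\theta_{t+1}=\widehat\theta_t+\frac{1}{1+\gamma\rho_t}\,\Lambda_{t+1}^{-1}x_t\big(\widetilde y_t-x_t^\top\widehat\theta_t\big).$$

The choice $\gamma=0$ gives $\widehat\theta_t=\mu_t$. Action selection is unchanged, and the matrices are those that FABLE already maintains.

## 4 Theoretical Results

### 4.1 Assumptions

The first three assumptions restate those of D. Jin et al., with unit noise scale.

**Assumption 1 (Linear feedback).** We have $\widetilde y_t=x_t^\top\theta_\star+\varepsilon_t$, and mean rewards of feasible actions lie in $[-1,1]$. If $\mathcal F_t^{\rm act}$ denotes the information available just before $y_t$ is observed, then $\mathbb E[e^{u\varepsilon_t}\mid\mathcal F_t^{\rm act}]\le e^{u^2/2}$ for all real $u$.

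**Assumption 2 (Bounded features and prior error).** The map $\phi$ is bounded, and $\|\theta_\star-\mu_0\|_{\Lambda_0}\le R_b$.

**Assumption 3 (Predictability).** The context and the nonempty feasible set are determined before the action is selected.

An *instance* is a parameter, a noise process, and a process of contexts and feasible sets satisfying Assumptions 1–3. Different parameters may come with different context processes. The lower bounds need two more conditions on the fixed problem data.

**Assumption 4 (Factorized dictionary).** An action is a triple $(m,\tau,s)$, with at least two values of $m$ and of $\tau$. The context includes a risk score $r\in[0,1]$, and every context–action pair may occur. With $e(\cdot)$ denoting one-hot encoding, $\phi$ contains the blocks $e(s)$, $r\,e(s)$, and $e(m)\otimes e(\tau)$. No other block depends on $r$, or on both $m$ and $\tau$.

FABLE's agent-execution dictionary has this form.

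**Assumption 5 (Indifference is possible).** Some $\theta^\circ$ satisfies
$$w^\top\theta^\circ=0,\qquad \|\theta^\circ-\mu_0\|_{\Lambda_0}<R_b,\qquad \sup_{c,a}|\bar b(c,a)+\phi(c,a)^\top\theta^\circ|<1.$$

A condition of this kind is needed, since otherwise the prior alone could determine the sign.

### 4.2 A smaller anytime ellipsoid

**Theorem 1 (Damped confidence ellipsoid).** Under Assumptions 1–3, for fixed $\gamma\in[0,1)$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\|\widehat\theta_t-\theta_\star\|_{\Lambda_t}\le\beta_t\qquad\text{for all }t\ge1.$$
On this event, simultaneously for all contrasts, Algorithm 1 makes no wrong promotion, and it promotes correctly whenever $\eta^2I_t>4\beta_t^2$.

Appendix A contains the proof. The table evaluates the radii at $R_b=1$ and $\alpha=0.05$.

| $L_t$ | FABLE | $\gamma=0$ | $\gamma=0.8$ |
|---|---|---|---|
| 50 | 8.48 | 7.55 | 5.75 |
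| 200 | 15.35 | 14.39 | 8.91 |
| 1000 | 32.72 | 31.73 | 18.06 |

### 4.3 The minimax information for promotion

A promotion rule is any possibly randomized function of the observed history. It may know all fixed problem data, as well as $n$, $\alpha$, and $\Delta$. Let $I^\star(n,\alpha,\Delta)$ be the infimum of all $I\ge0$ for which some rule satisfies the following in every instance:

1. The probability of a wrong promotion is at most $\alpha$.
2. If $|\eta|\ge\Delta$, then $\Pr(I_{n+1}\ge I\text{ and no correct promotion by round }n+1)\le\alpha$.

These correspond to FABLE's two promotion guarantees. Define
$$\mathcal B(L,A)=\inf_{0\le\gamma<1}\left\{\frac{L}{(1+\gamma)^2}+\frac{2A}{1-\gamma^2}\right\}.$$
In particular, $\mathcal B(L,0)=L/4$ and $\mathcal B(0,A)=2A$.

**Theorem 2 (Exact promotion threshold).** Suppose that $\phi$ is bounded and Assumptions 4–5 hold. There is $\Delta_0>0$ with the following property. Fix $\Delta\in(0,\Delta_0]$, and let $0<\alpha_n\le1/3$ satisfy $\log(1/\alpha_n)/\log n\to A\in[0,\infty)$. Then
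$$\lim_{n\to\infty}\frac{\Delta^2I^\star(n,\alpha_n,\Delta)}{\log n}=4\,\mathcal B(D-1,A).$$
For fixed $\alpha$, the limit is $D-1$. Algorithm 1 comes arbitrarily close to the limit with a suitable fixed $\gamma$. The lower bound uses only standard Gaussian noise and singleton feasible sets.

**Corollary 1 (No smaller radius).** In the setting of Theorem 2, fix $c\in(0,1)$. For all large $n$, every estimator $\widehat\eta$ based on $n$ rounds has an instance in which
$$\Pr\Big(I_{n+1}(\widehat\eta-\eta)^2>c\,\mathcal B\big(L_{n+1},\log(1/\alpha_n)\big)\Big)>\alpha_n.$$

Both are proved in Appendix B. An ellipsoid yields an interval by projection, so the corollary also rules out a smaller radius for any ellipsoid of shape $\Lambda_{n+1}$, whatever its center.

## 5 Conclusion

At a fixed error level, FABLE's confidence radius can be halved asymptotically, and no estimator improves on that in the worst case. Its sufficient condition for promotion falls from about $\eta^2I_t\ge16L_t$ to about $\eta^2I_t\ge L_t$. One factor of four is slack in the original calculation. The other comes from replacing the posterior mean.

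Theorem 1 holds at every sample size. The optimality statements are asymptotic with the dictionary fixed, and they use a continuous context score and Gaussian noise. We do not claim the same limit for quantized scores or for feedback restricted to a bounded range.

## Appendix A: Proof of Theorem 1

**A quadratic moment bound.** Let $\varepsilon$ be 1-sub-Gaussian and let $Z=\varepsilon-p$ for a constant $p$. Take $b\in\mathbb R$, $u\in[0,1)$, and an independent standard normal $\xi$. Then
$$\begin{aligned}
\mathbb E\,e^{bZ+uZ^2/2}
&=\mathbb E\,e^{(b+\sqrt u\xi)Z}
\le e^{-p^2/2}\,\mathbb E\,e^{(b-p+\sqrt u\xi)^2/2}\\
&=\frac1{\sqrt{1-u}}\exp\left(\frac{(b-p)^2}{2(1-u)}-\frac{p^2}2\right).
\end{aligned}\tag{2}$$

**One update.** Put $E_t=\|\widehat\theta_t-\theta_\star\|_{\Lambda_t}^2$ and $\lambda=1-\gamma^2$. For a fixed round, write
$$\rho=\rho_t,\qquad k=\frac1{1+\gamma\rho},\qquad p=x_t^\top(\widehat\theta_t-\theta_\star),\qquad Z=\varepsilon_t-p.$$
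Since $x_t^\top\Lambda_{t+1}^{-1}x_t=1-\rho^2$, expanding the update gives
$$E_{t+1}-E_t=p^2+2kpZ+k^2(1-\rho^2)Z^2.$$
Apply (2) conditionally, with $b=\lambda kp$ and $u=\lambda k^2(1-\rho^2)$. Direct calculation gives
$$1-u=\Big(\frac{\gamma+\rho}{1+\gamma\rho}\Big)^2,\qquad 1-\lambda k=\gamma\,\frac{\gamma+\rho}{1+\gamma\rho}.$$
Thus $(b-p)^2/(1-u)=\gamma^2p^2$. The total coefficient of $p^2/2$ is $\lambda+\gamma^2-1=0$, so
$$\mathbb E\big[e^{\lambda(E_{t+1}-E_t)/2}\mid\mathcal F_t^{\rm act}\big]\le\frac{1+\gamma\rho_t}{\gamma+\rho_t}.$$

**Summing over rounds.** The process
$$M_t=e^{\lambda E_t/2}\prod_{s<t}\frac{\gamma+\rho_s}{1+\gamma\rho_s}$$
is therefore a nonnegative supermartingale, with $M_1\le e^{\lambda R_b^2/2}$. By Ville's inequality, with probability at least $1-\alpha$, for all $t$,
$$E_t\le R_b^2+\frac2\lambda\left(\log\frac1\alpha+\sum_{s<t}\log\frac{1+\gamma\rho_s}{\gamma+\rho_s}\right).\tag{3}$$
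The function $v\mapsto\log\frac{1+\gamma e^{-v}}{\gamma+e^{-v}}$ vanishes at zero and has derivative
$$\frac{1-\gamma^2}{1+\gamma^2+2\gamma\cosh v}\le\frac{1-\gamma}{1+\gamma}.$$
The matrix determinant lemma gives $\sum_{s<t}\log(1/\rho_s)=L_t/2$. Hence the sum in (3) is at most $\frac{1-\gamma}{1+\gamma}L_t/2$, and $E_t\le\beta_t^2$.

By Cauchy–Schwarz, $|w^\top\widehat\theta_t-\eta|\sqrt{I_t}\le\beta_t$ on the same event. Both promotion claims follow. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Write $g=D-1$. Implied constants may depend on the fixed problem data and on $\Delta$.

### B.1 The upper bound

The matrix $V=\Lambda_0^{-1/2}\Lambda_{n+1}\Lambda_0^{-1/2}$ has eigenvalues $O(n)$. It is the identity on the orthogonal complement of the $D$-dimensional space $\Lambda_0^{-1/2}\mathcal S_{\rm dict}$, and that space contains $\bar w=\Lambda_0^{-1/2}w$. The Schur complement of $V$ in the direction $\bar w$ is $\|\bar w\|^2/(\bar w^\top V^{-1}\bar w)=I_{n+1}/I_1$. Therefore
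$$L_{n+1}\le g\log n+\log I_{n+1}+O(1).\tag{4}$$

Fix $C>4\mathcal B(g,A)$. Choose $\gamma$ so that
$$C':=\frac{4g}{(1+\gamma)^2}+\frac{8A}{1-\gamma^2}<C.$$
If $\Delta^2I_{n+1}\ge C\log n$ and $n$ is large, then (1) and (4) give
$$4\beta_{n+1}^2\le(C'+o(1))\log n+4\log I_{n+1}<\Delta^2I_{n+1}.$$
Theorem 1 now yields $\Delta^2I^\star\le C\log n$.

### B.2 Segments crossing a hyperplane

**Lemma 1.** Under Assumption 4, with $\phi$ bounded, there are $\psi\in\mathbb R^d$, linearly independent $v_1,\dots,v_g$, vectors $q_1,\dots,q_g\in\mathcal S_{\rm dict}$, and $h_0>0$ such that
$$w^\top\psi=1,\qquad v_i^\top\psi=0,\qquad q_i^\top\psi=1,$$
and $v_i+hq_i$ is a feature vector whenever $|h|\le h_0$.

*Proof.* Write $F_\xi(c,a)=\phi(c,a)^\top\xi$. Fix $m\ne m'$ and $\tau\ne\tau'$, and let
$$\partial\xi=\xi_{m\tau}-\xi_{m'\tau}-\xi_{m\tau'}+\xi_{m'\tau'}$$
be the double difference in the block $e(m)\otimes e(\tau)$.

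The blocks $e(s)$ and $r\,e(s)$ give a vector whose function is $r-1/2$. Perturb it to a vector $\psi$ with $w^\top\psi\ne0$, $\partial\psi\ne0$, and $\sup|F_\psi-(r-1/2)|<1/2$. When all other arguments are fixed, $F_\psi$ is affine in $r$, has a root in $(0,1)$, and has a nonzero slope depending only on $s$. Let $\mathcal Z$ be the set of feature vectors at these roots.

Suppose that $\xi\perp\mathcal Z$. Then $F_\xi$ vanishes at the same roots, and its slope also depends only on $s$. Hence $F_\xi=c_sF_\psi$ for some constants $c_s$. Taking the double difference in $(m,\tau)$ gives $\partial\xi=c_s\partial\psi$, so $c_s$ does not depend on $s$. Thus $\mathcal Z^\perp\subseteq\mathcal S_{\rm dict}^\perp+\mathbb R\psi$, and $\mathcal Z$ contains $D-1$ independent vectors $v_i$.

Rescale $\psi$ so that $w^\top\psi=1$. Let $q_i$ be the derivative of the feature vector in $r$ at $v_i$, normalized so that $q_i^\top\psi=1$. The roots are interior, so a suitable $h_0$ exists. ∎

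The vectors $v_1,\dots,v_g,w$ form a basis of $\mathcal S_{\rm dict}$. Consequently,
$$q_i=w+\sum_lH_{il}v_l$$
for a fixed matrix $H$. Choose dual vectors $v_l^*$ with $v_i^\top v_l^*=\mathbf 1\{i=l\}$ and $w^\top v_l^*=0$. Choose $\Delta_0$ so that $\theta^\circ+\Delta\psi$ satisfies the two strict inequalities of Assumption 5 for all $0\le\Delta\le\Delta_0$.

### B.3 Blocks and their information

Split the $n$ rounds into $g$ consecutive blocks whose lengths $N_i$ differ by at most one. Put $n_0=\lceil\log^2n\rceil$ and $n_i=n_0+N_i$. Label the rounds of block $i$ by $(i,j)$, where $n_0\le j<n_i$. Sums over $j$ use this range.

Under a reference law $\mathbb Q$, let $\iota_{ij}$ and $\omega_{ij}$, for all $j\ge n_0$, be independent standard normal variables. The *transcript* consists of those with $j<n_i$. It is ordered by round, with $\iota_{ij}$ before $\omega_{ij}$. Define
$$U_{ij}=\sum_{n_0\le l<j}\frac{\iota_{il}}l,\qquad W_{ij}=\sum_{n_0\le l<j}\frac{\omega_{il}}l,\qquad \tau_j=\sum_{l\ge j}\frac1{l^2}\in\Big[\frac1j,\frac1{j-1}\Big].$$
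Let $\Omega_n$ be the event that all $|U_{ij}|$ and $|W_{ij}|$ with $j\le n_i$ are at most $(\log n)^{-7/8}$. Kolmogorov's maximal inequality gives $\mathbb Q(\Omega_n)\to1$.

For any independent standard normal variables $\xi_l$, the tail sums $T_j=\sum_{l\ge j}\xi_l/l$ satisfy
$$\sum_jT_j^2=(1+o_P(1))\log n,\qquad \frac1{N_i}\Big(\sum_jT_j\Big)^2=O_P(1).\tag{5}$$
Indeed, $\operatorname{Cov}(T_j,T_l)=\tau_{\max(j,l)}$. The first sum therefore has mean $\log(n_i/n_0)+O(1)$ and variance $2\sum_{j,l}\tau_{\max(j,l)}^2=O(\log n)$. Also, $\mathbb E(\sum_jT_j)^2\le2\sum_jj\tau_j=O(N_i)$.

**Lemma 2.** Fix $c\ne0$. Let $x_{ij}=v_i+h_{ij}q_i$, where $h=cU$ or $h=cW$. Under $\mathbb Q$,
$$I_{n+1}\ge(gc^2-o_P(1))\log n.$$

*Proof.* We use $I_{n+1}=\min\{\xi^\top\Lambda_{n+1}\xi:w^\top\xi=1\}$. For such a $\xi$, put $z_i=v_i^\top\xi$. Then
$$x_{ij}^\top\xi=z_i+h_{ij}\big(1+(Hz)_i\big).$$
Fix $\epsilon>0$ with $\epsilon\|H\|_{\infty\to\infty}<1$, and work on $\Omega_n$.

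If $\|z\|_\infty>\epsilon$, take $i$ maximizing $|z_i|$. For large $n$, every round of that block has $|x_{ij}^\top\xi|\ge\epsilon/2$. The quadratic form is then at least $N_i\epsilon^2/4$, which is of order $n$.

If $\|z\|_\infty\le\epsilon$, the form is at least
$$(1-\epsilon\|H\|_{\infty\to\infty})^2\sum_i\min_{u\in\mathbb R}\sum_j(h_{ij}-u)^2.$$
Within a block, $h_{ij}=c(T_{n_0}-T_j)$ for the corresponding tail sums. By (5), each minimum is $(c^2+o_P(1))\log n$. Let $\epsilon$ tend to zero. ∎

### B.4 Change of measure

The next lemma shows that the reference transcript can also be produced by a regression model, at a known cost in probability. Put $\zeta=(\log n)^{-3/4}$ and $Z_n=[-\zeta,\zeta]^g$.

**Lemma 3.** Let $k_i,k_i':\mathbb R^g\to\mathbb R$ be fixed affine maps with $k_i(0)=\kappa>0$ and $k_i'(0)=\kappa'$. Define
$$G_{ij}(z)=z_i-k_i(z)U_{ij}-k_i'(z)W_{ij},$$
$$\sigma^2=\kappa^2+\kappa'^2,\qquad K=\frac{\sigma^2}2\Big(1-\frac\kappa{\sigma^2}\Big)^2.$$
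There are transcript laws $\mathbb P_z$, for $z\in Z_n$, with these properties.

(a) Under $\mathbb P_z$, each $\iota_{ij}-G_{ij}(z)$ is standard normal and independent of the earlier variables.

(b) For every $\epsilon>0$ and every sequence of transcript events $E_n$,
$$\sup_{z\in Z_n}\mathbb P_z(E_n)\ge n^{-gK-\epsilon}\big(\mathbb Q(E_n)-o(1)\big).$$

(c) If $K=0$, then $\sup_{z\in Z_n}\mathbb P_z(E_n)\ge\mathbb Q(E_n)-o(1)$.

The events may also depend on an independent random seed.

*Proof.* All estimates below are uniform over $z\in Z_n$. Put
$$\sigma_i^2(z)=k_i(z)^2+k_i'(z)^2=\sigma^2+O(\zeta).$$

**The laws.** Let $\mathbb Q_z$ be the Gaussian law obtained by conditioning $\mathbb Q$ on
$$\sum_{l\ge n_0}\frac{k_i(z)\iota_{il}+k_i'(z)\omega_{il}}l=z_i\qquad(1\le i\le g).$$
The blocks remain independent. Define $\mathbb P_z$ sequentially. Draw $\iota_{ij}$ from $\mathcal N(G_{ij}(z),1)$, and then draw $\omega_{ij}$ from its $\mathbb Q_z$-conditional law given the earlier variables. This gives (a).

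**Comparing $\mathbb Q$ with $\mathbb Q_z$.** Let $f_{ij}^z$ be the density of $\mathcal N(0,\sigma_i^2(z)\tau_j)$, and let $\pi(z)=\prod_if_{i,n_0}^z(z_i)$. On the transcript, Bayes' formula gives
$$\pi(z)\frac{d\mathbb Q_z}{d\mathbb Q}=\prod_if_{i,n_i}^z\big(G_{i,n_i}(z)\big).\tag{6}$$

Choose bounds $\sigma_-\le\sigma_i(z)\le\sigma_+$, valid for all $i$ and $z$, with $\sigma_\pm\to\sigma$. Pointwise, $f_{ij}^z$ is at least $\sigma_-/\sigma_+$ times the $\mathcal N(0,\sigma_-^2\tau_j)$ density. It is at most $\sigma_+/\sigma_-$ times the $\mathcal N(0,\sigma_+^2\tau_j)$ density. The upper bound gives $\int_{Z_n}\pi\le1+o(1)$.

On $\Omega_n$, the affine map $z\mapsto(G_{i,n_i}(z))_i$ has linear part $\mathrm{Id}+o(1)$ and value $o(\zeta)$ at zero. Its image of $Z_n$ therefore contains $[-\zeta/2,\zeta/2]^g$. Since $\tau_{n_i}=O(1/n)=o(\zeta^2)$, the lower density bound and a change of variables show that the integral of (6) over $Z_n$ is at least $1-o(1)$ on $\Omega_n$. Integrating over $E_n\cap\Omega_n$ gives
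$$\sup_{z\in Z_n}\mathbb Q_z(E_n)\ge\mathbb Q(E_n)-o(1).\tag{7}$$

**Comparing $\mathbb Q_z$ with $\mathbb P_z$.** Consider block $i$, and abbreviate $G_j=G_{ij}(z)$, $k=k_i(z)$, and $s=\sigma_i(z)$. Given the past, $\mathbb Q_z$ conditions the remaining weighted sum to equal $G_j$. Gaussian regression gives
$$\iota_{ij}=b_jG_j+\sqrt{1-e_j}\,\xi_j,$$
where $\xi_j$ is standard normal and independent of the past, and
$$b_j=\frac{k}{js^2\tau_j}=\frac\kappa{\sigma^2}+O(\zeta),\qquad e_j=\frac{k^2}{j^2s^2\tau_j}\le\frac1j.$$
The conditional laws of the $\omega_{ij}$ cancel in the likelihood ratio. The contribution of this block to $\log(d\mathbb Q_z/d\mathbb P_z)$ is therefore
$$\frac12\sum_j(1-b_j)^2G_j^2-\sum_j(1-b_j)\sqrt{1-e_j}\,G_j\xi_j-\frac12\sum_j\big(e_j\xi_j^2+\log(1-e_j)\big).\tag{8}$$

Under $\mathbb Q_z$, the process $G_j$ is a Gaussian bridge. It has the law of
$$sT_j+\frac{\tau_j}{\tau_{n_0}}(z_i-sT_{n_0}),$$
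where $T_j$ are unconditioned tail sums. Since $\sum_j(\tau_j/\tau_{n_0})^2=O(n_0)$, the expected sum of squares of the second term is $O(n_0\zeta^2+1)=o(\log n)$. By (5),
$$\sum_jG_j^2=(\sigma^2+o_P(1))\log n,\qquad \mathbb E\sum_jG_j^2=O(\log n).$$

The first term of (8) is thus $(K+o_P(1))\log n$. The second is a martingale with variance $O(\log n)$. The third has mean and variance $O(\sum_je_j^2)=O(1/n_0)$. Summing over blocks gives, under $\mathbb Q_z$,
$$\log\frac{d\mathbb Q_z}{d\mathbb P_z}=(gK+o_P(1))\log n.$$
If $K=0$, then $1-b_j=O(\zeta)$. The mean of the first term and the variance of the second are then $O(\zeta^2\log n)=o(1)$, so the log likelihood ratio is $o_P(1)$.

Finally, for every real $u$,
$$\mathbb P_z(E_n)\ge e^{-u}\left[\mathbb Q_z(E_n)-\mathbb Q_z\Big(\log\frac{d\mathbb Q_z}{d\mathbb P_z}>u\Big)\right].$$
Combine this with (7). Taking $u=(gK+\epsilon)\log n$ proves (b). When $K=0$, letting $u$ decrease to zero slowly enough proves (c). An independent seed changes none of the likelihood ratios. ∎

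### B.5 The lower bound

**The hard instances.** Fix $\gamma\in(0,1]$, and put
$$\kappa=\frac1{1+\gamma},\qquad \chi^2=\frac1{\gamma(1+\gamma)^2},\qquad \bar\theta=\theta^\circ+\frac\Delta2\psi.$$
Turn a transcript into data by setting
$$x_{ij}=v_i+\frac{2\chi}\Delta W_{ij}\,q_i,\qquad \widetilde y_{ij}=x_{ij}^\top\bar\theta+\kappa U_{ij}+\iota_{ij}.\tag{9}$$
Consider the two families of parameters
$$\theta^\pm(z)=\bar\theta\pm\frac\Delta2\psi+\sum_lz_lv_l^*,\qquad z\in Z_n.$$
Their contrasts are $w^\top\theta^+(z)=\Delta$ and $w^\top\theta^-(z)=0$. Substitution gives
$$\widetilde y_{ij}-x_{ij}^\top\theta^\pm(z)=\iota_{ij}-G_{ij}(z),$$
where
$$k_i(z)=\kappa,\qquad k_i'(z)=-\chi\Big(\pm1+\frac2\Delta(Hz)_i\Big).$$

For each sign, Lemma 3 supplies laws $\mathbb P_z^\pm$. Under these laws, (9) is a regression with parameter $\theta^\pm(z)$ and standard Gaussian noise. The environment implements it as follows. It presents the context and singleton feasible set that produce $x_{ij}$. It then recovers $\iota_{ij}$ from the feedback and draws $\omega_{ij}$ for the next round.

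If the bound defining $\Omega_n$ is ever violated, the environment switches to a fixed context and action. This changes nothing on $\Omega_n$. For large $n$, Lemma 1 shows that all presented features belong to the dictionary. The choice of $\Delta_0$ and the fact that $\zeta\to0$ give the required bounds on the parameter and the mean rewards. These are therefore valid instances.

**Matching the constants.** For both signs,
$$\sigma^2=\frac1{\gamma(1+\gamma)},\qquad \frac\kappa{\sigma^2}=\gamma,\qquad K=\frac{(1-\gamma)^2}{2\gamma(1+\gamma)}.$$
As $\gamma$ ranges over $(0,1]$, the constant $K$ takes every value in $[0,\infty)$. For $\gamma<1$,
$$g\chi^2=\frac g{(1+\gamma)^2}+\frac{2gK}{1-\gamma^2}\ge\mathcal B(g,gK).\tag{10}$$

Fix $C<4\mathcal B(g,A)$. If $A=0$, take $\gamma=1$. Then $K=0$ and $4g\chi^2=g>C$.

If $A>0$, choose $\gamma$ so that $gK=(1-\delta)A$ for a small $\delta>0$. By (10),
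$$4g\chi^2\ge4\mathcal B(g,(1-\delta)A)\ge4(1-\delta)\mathcal B(g,A)>C.$$
In either case, Lemma 2 shows that
$$\Omega_n'=\Omega_n\cap\{\Delta^2I_{n+1}\ge C\log n\}$$
has $\mathbb Q$-probability tending to one.

**Every rule fails.** Fix a promotion rule, and let $E$ be the event that it promotes positively by round $n+1$ on the data (9). One of $E\cap\Omega_n'$ and $E^c\cap\Omega_n'$ has $\mathbb Q$-probability at least $1/2-o(1)$.

For either sign, Lemma 3 gives this event probability greater than $\alpha_n$ under some $\mathbb P_z^\pm$, once $n$ is large. When $A=0$, this follows from part (c) and $\alpha_n\le1/3$. When $A>0$, it follows from part (b) with $\epsilon=\delta A/2$, because $\alpha_n=n^{-A+o(1)}$.

If the event is $E\cap\Omega_n'$, choose the minus sign. Then $\eta=0$, and the rule violates the first requirement. Otherwise choose the plus sign. Then $\eta=\Delta$, and the rule violates the second requirement for every $I\le C\log n/\Delta^2$.

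This applies to every sequence of rules, so $\liminf\Delta^2I^\star/\log n\ge C$. Together with Section B.1, it proves Theorem 2. ∎

### B.6 Proof of Corollary 1

Suppose that the conclusion fails for infinitely many $n$. For those $n$, take an estimator for which it fails, and promote the sign of $\widehat\eta$ at round $n+1$ if
$$I_{n+1}\widehat\eta^2>c\,\mathcal B\big(L_{n+1},\log(1/\alpha_n)\big).$$
This squared radius is at most $c\beta_{n+1}^2$ for every $\gamma$. The argument of Section B.1 therefore gives $\Delta^2I^\star\le(4c\,\mathcal B(g,A)+o(1))\log n$ along the subsequence. Since $\mathcal B(g,A)>0$, this contradicts Theorem 2. ∎

## Appendix C: Additional Theoretical Results

The contexts in Section B.5 depend on the user's parameter. At a fixed error level, this dependence is unnecessary.

**Proposition 1 (A known context rule).** Suppose that $\phi$ is bounded and Assumptions 4–5 hold. Fix $\Delta\in(0,\Delta_0]$ and $\alpha\in(0,1/3]$. For each large $n$, there is a deterministic rule that chooses contexts and singleton feasible sets from past feedback alone and has the following properties under standard Gaussian noise.

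(a) The bound $\Delta^2I^\star\ge(D-1-o(1))\log n$ holds even when instances are restricted to this rule.

(b) For one admissible parameter with $\eta=\Delta$,
$$\frac{\Delta^2I_{n+1}}{\log n}\to D-1\qquad\text{and}\qquad w^\top\mu_{n+1}\to0$$
in probability. Consequently, $I_{n+1}(w^\top\mu_{n+1}-\eta)^2\ge(1-o_P(1))L_{n+1}$.

*Proof.* Replace (9) by
$$x_{ij}=v_i+\frac{U_{ij}}\Delta q_i,\qquad \widetilde y_{ij}=x_{ij}^\top\theta^\circ+U_{ij}+\iota_{ij}.$$
The second equation recovers $\iota_{ij}$ from the feedback, so the first is a deterministic context rule. Switch to a fixed context and action if some $|U_{ij}|$ exceeds $(\log n)^{-7/8}$.

**Part (a).** Under $\theta_\star=\theta^\circ+\Delta\psi$, the noise is exactly $\iota_{ij}$. The transcript therefore follows $\mathbb Q$ on $\Omega_n$.

Under $\theta^\circ+\sum_lz_lv_l^*$, the contrast is zero. The noise is $\iota_{ij}-G_{ij}(z)$, with $k_i(z)=1-(Hz)_i/\Delta$ and $k_i'=0$. Here $\kappa=\sigma=1$, so $K=0$.

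Lemma 2 gives $\Delta^2I_{n+1}\ge(g-o_P(1))\log n$ under $\mathbb Q$. Define $E$ and $\Omega_n'$ as in Section B.5, with any $C<g$. If $E^c\cap\Omega_n'$ has $\mathbb Q$-probability at least $1/2-o(1)$, the second requirement fails at $\theta^\circ+\Delta\psi$. Otherwise, Lemma 3(c) shows that the first requirement fails at a parameter with zero contrast.

**Part (b).** Take $\theta_\star=\theta^\circ+\Delta\psi$. Since $\mathbb Q(\Omega_n)\to1$, we may work under $\mathbb Q$. Drop the subscript $n+1$, and put $T_{ij}=U_{i\infty}-U_{ij}$.

With probability tending to one, the linear system
$$z_i+\frac{U_{i\infty}}\Delta\big(1+(Hz)_i\big)=0\qquad(1\le i\le g)$$
has a solution $z=o_P(1)$. The vector $\widetilde\psi=\psi+\sum_lz_lv_l^*$ then satisfies $w^\top\widetilde\psi=1$ and
$$x_{ij}^\top\widetilde\psi=-\big(1+(Hz)_i\big)\frac{T_{ij}}\Delta.$$
By (5), $I\le\|\widetilde\psi\|_\Lambda^2=(g+o_P(1))\log n/\Delta^2$. Together with Lemma 2, this proves the first limit.

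Let $\widehat\psi=I\Lambda^{-1}w$. Then
$$\|\widetilde\psi-\widehat\psi\|_\Lambda^2=\|\widetilde\psi\|_\Lambda^2-I=o_P(\log n).$$
Theorem 1 with $\gamma=0$ gives $\|\mu-\theta_\star\|_\Lambda=O_P(\sqrt{\log n})$. Also, $\Lambda(\mu-\theta_\star)=\Lambda_0(\mu_0-\theta_\star)+\sum_{i,j}x_{ij}\iota_{ij}$. Hence
$$I\,w^\top(\mu-\theta_\star)=\widehat\psi^\top\Lambda(\mu-\theta_\star)=\sum_{i,j}(x_{ij}^\top\widetilde\psi)\,\iota_{ij}+o_P(\log n).$$
In each block,
$$\sum_jT_{ij}\iota_{ij}=\sum_j\frac{\iota_{ij}^2}j+\sum_j\sum_{l>j}\frac{\iota_{ij}\iota_{il}}l$$
has mean $(1+o(1))\log n$ and variance $O(\log n)$. It follows that $I\,w^\top(\mu-\theta_\star)=-(g+o_P(1))\log n/\Delta$. Dividing by $I$ gives $w^\top\mu\to0$. The last claim follows from (4). ∎
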